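\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the First Order Linearization\\ of LASSO on Dense Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When LASSO estimates continuous parameters on a dense grid, each source is replaced by a cloud of nearby estimates, and weak false alarms may appear. Panahi and Viberg stated that at high SNR these effects are given, to first order, by a minimizer of a linearized criterion, and that two estimates per cloud suffice. We obtain both conclusions from one Taylor expansion and a limit in the optimality conditions. No uniqueness, rank or non-degeneracy assumption is used, and complex amplitudes, multiple snapshots and false alarms are all covered. The original statement needs two corrections: the noise must in general be allowed a change of higher order, and false alarm positions cannot be predicted more finely than the grid spacing. Examples with three sensors show that it is false without them. When the noise and the regularization parameter are scaled down together, the linearization holds with the noise unchanged.
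\end{abstract}

\begin{IEEEkeywords}
LASSO, performance analysis, sparse estimation, discretization, false alarm.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{parse} regression by LASSO \cite{tib}, or basis pursuit \cite{bp}, is a standard way to estimate frequencies and directions of arrival. These parameters are continuous, whereas LASSO works on a grid and does not fix the number of estimates. An error analysis must therefore account for the shift of each source, its dispersion over several grid points, and false alarms.

Panahi and Viberg \cite[Theorem 4]{pv} describe all three effects in one perturbation theorem, on which their statistical results rest. Their argument compares the LASSO cost with a linearized cost in both directions. It then turns closeness of costs into closeness of minimizers by two quadratic growth inequalities, which are stated without proof.\footnote{We refer to the arXiv text throughout. A later article \cite{pv17} by the same authors analyzes the continuous estimator. Only its abstract was available to us.}

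The closest rigorous results that we know are those of Duval and Peyr\'e \cite{dp,thin}, for real amplitudes and one snapshot. In \cite{dp}, they assume a non-degenerate source condition and noise that is small relative to the regularization parameter, which excludes false alarms. They prove convergence of the dual solution, identify the support and apply the implicit function theorem. They also show that on a grid each source occupies at most two points. The finer analysis in \cite{thin} concerns sources lying on the grid. For vector amplitudes, stability of the continuous estimator is treated in \cite{gp,cd}, again under non-degeneracy conditions.

Our approach is to avoid proving that any minimizer is stable. We start from a LASSO solution, rescale its optimality conditions and pass to the limit. The resulting conditions are those of the linearized problem, and they are sufficient by completing a square. The ingredients are known. Building data for which a prescribed point is optimal is the observation of Lorenz \cite[Lemma 1]{lor}, and measuring an error by a change in the data is classical backward error analysis. Limits of rescaled optimality conditions underlie graphical derivatives \cite{rw}, which are applied to LASSO with a fixed dictionary in \cite{bbh}. The concavity argument in Theorem \ref{th:main}c follows \cite{dp}.

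In summary, the paper contains the following:
\begin{itemize}
\item A short, self-contained proof of both parts of the perturbation theorem, in corrected form (Lemma \ref{lem:kkt} and Appendix \ref{app:main}).
\item Counterexamples showing that the literal statement of \cite{pv} fails without the corrections.
\item A condition under which the theorem's hypothesis on the size of the clouds holds automatically.
\end{itemize}
The last two items are not used in the first.

\section{Mathematical Modeling}
Let $\Theta\subset\mathbb R$ be compact, and let $\ba(\theta)\in\mathbb C^m$ be twice continuously differentiable on a compact interval containing $\Theta$. As in \cite{pv}, the manifold is \emph{regular}: the vectors $\ba(\theta)$, $\theta\in\Theta$, span $\mathbb C^m$. We collect $T$ snapshots, so that an amplitude is a row $s\in\mathbb C^{1\times T}$, with Euclidean norm $|s|$, and an observation is an $m\times T$ matrix, with Frobenius norm $\|\cdot\|$. All inner products are real: $\ip UV=\Re\operatorname{tr}(U^HV)$.

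A \emph{decomposition} is a finite list $B=\{(\theta_k,s_k)\}$ with indexes $\theta_k\in\Theta$. Put
\[
\Phi B=\sum_k\ba(\theta_k)s_k,\qquad \|B\|_{2,1}=\sum_k|s_k|.
\]
Neither quantity changes if we insert a zero amplitude, or split an element into nonnegative multiples of itself at the same index. We identify lists related in this way. Multiplying a list by a number scales its amplitudes, and adding lists concatenates them.

Fix a noiseless solution $A_0=\{(\theta_{l,0},s_{l,0})\}_{l=1}^n$, that is, a decomposition of $X=\Phi A_0$ of least norm. Its amplitudes are nonzero and its indexes are distinct interior points of $\Theta$.\footnote{Interiority is implicit in \cite{pv}, where shifts of both signs are allowed. It cannot be dropped: for $\Theta=[0,1]$, $\ba(\theta)=2-\theta$ and $A_0=\{(0,1)\}$, the criterion \eqref{eq:g} is unbounded below.} Write
\[
p_{l,0}=|s_{l,0}|,\quad \gamma_l=s_{l,0}/p_{l,0},\quad \ba_l=\ba(\theta_{l,0}),\quad \bd_l=\ba'(\theta_{l,0}).
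\]
Given a noise matrix $N$, a finite grid $G\subset\Theta$ and $\lambda>0$, LASSO minimizes
\begin{equation}\label{eq:f}
f_N(B)=\tfrac12\|X+N-\Phi B\|^2+\lambda\|B\|_{2,1}
\end{equation}
over decompositions with indexes in $G$. The grid is \emph{$\delta$-dense} if every point of $\Theta$ is at distance less than $\delta$ from it.

\section{LASSO and the Linearized Criterion}
This section recalls the asymptotic setting of \cite{pv}, characterizes the minimizers of the two criteria, and states the theorem that connects them.

\subsection{Preliminaries on Asymptotic Analysis}
Let $A=\{(\theta_k,s_k)\}$ be a LASSO solution, listed with distinct indexes and with $p_k=|s_k|>0$. For a small radius $\epsilon$, its $l$th \emph{cloud} is $C_l=\{k:|\theta_k-\theta_{l,0}|<\epsilon\}$. The elements outside all clouds form the decomposition $F$ of \emph{false alarms}. The errors of a cloud are
\[
\sigma_l=\sum_{k\in C_l}s_k-s_{l,0},\qquad
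\pi_l=\frac1{p_{l,0}}\sum_{k\in C_l}p_k(\theta_k-\theta_{l,0}).
\]
We call $H=(\bpi,\bsigma,F)$ the \emph{perturbation} of $A$. The third largest $p_k$ in a cloud, maximized over the clouds, is denoted by $\delta_3$. It is zero if no cloud has three elements.

For any triple $H$ of real shifts, complex rows and a decomposition over $\Theta$, the linearized criterion is
\begin{equation}\label{eq:g}
g_N(H)=\tfrac12\|N-\Psi H\|^2+\lambda\|F\|_{2,1}+\lambda\sum_l\ip{\gamma_l}{\sigma_l},
\end{equation}
where
\[
\Psi H=\sum_l(\ba_l\sigma_l+\bd_ls_{l,0}\pi_l)+\Phi F .
\]

\begin{definition}\label{def:inst}
A \emph{$\delta$-instance} consists of a $\delta$-dense grid, numbers $\lambda,\epsilon\in(0,\delta)$, a noise matrix with columns of norm less than $\delta$, and a LASSO solution $A$ for which all entries of $\bsigma$ have modulus less than $\delta$.
\end{definition}

These conditions follow from the hypotheses of \cite[Theorem 4]{pv}, as made precise in its Appendix D. There $A$ lies in an $\epsilon$-neighborhood of $A_0$ with $\epsilon<\delta$. Of the conditions defining that neighborhood, we keep only the bound on $\bsigma$.

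\begin{definition}\label{def:close}
Two triples $H$ and $\bar H$ are \emph{$\omega$-close} at scale $\delta$ if their false alarms can be listed as $\{(\theta_k,s_k)\}$ and $\{(\bar\theta_k,\bar s_k)\}$ so that $|\theta_k-\bar\theta_k|\le\omega$ for all $k$, and
\[
\sum_l\bigl(|\pi_l-\bar\pi_l|+|\sigma_l-\bar\sigma_l|\bigr)\le\omega\delta,
\qquad \sum_k|s_k-\bar s_k|\le\omega\delta .
\]
For two decompositions, the condition on $\bpi$ and $\bsigma$ is omitted.
\end{definition}

The false alarms turn out to have total amplitude $O(\delta)$. Moving them by $\omega$ therefore changes their synthesis by $O(\omega\delta)$, in line with the other tolerances.

\subsection{Dual Verifiers}
For $Z\in\mathbb C^{m\times T}$ let $\eta_Z(\theta)=\ba^H(\theta)Z$. We say that $B=\{(\theta_k,s_k)\}$ is \emph{aligned} with $Z$ if $s_k=|s_k|\eta_Z(\theta_k)$ for all $k$. In that case the quantity
\[
D_Z(B)=\|B\|_{2,1}-\ip Z{\Phi B}=\sum_k\bigl(|s_k|-\ip{\eta_Z(\theta_k)}{s_k}\bigr)
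\]
vanishes. If $|\eta_Z|\le1$ at the indexes of $B$, then $D_Z(B)\ge0$, with equality only if $B$ is aligned. We call $Z$ a \emph{verifier} if $|\eta_Z|\le1$ on $\Theta$ and $\eta_Z(\theta_{l,0})=\gamma_l$ for all $l$.

\begin{lemma}\label{lem:kkt}
{\bf a)} A decomposition $A$ on $G$ minimizes $f_N$ if and only if $X+N=\lambda Z+\Phi A$, where $|\eta_Z|\le1$ on $G$ and $A$ is aligned with $Z$.

{\bf b)} A triple $H$ minimizes $g_N$ if and only if $N=\lambda Z+\Psi H$, where $Z$ is a verifier and $F$ is aligned with $Z$.

In each problem, all minimizers have the same $Z$, which we call its \emph{dual}.
\end{lemma}
\begin{proof}
For necessity, define $Z$ by the stated equation. Varying a nonzero amplitude gives alignment, adding a small element at an allowed index gives $|\eta_Z|\le1$ there, and varying $\sigma_l$ gives $\eta_Z(\theta_{l,0})=\gamma_l$.

For sufficiency, complete the square:
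\begin{equation}\label{eq:fsq}
f_N(B)=\tfrac12\|X+N-\lambda Z-\Phi B\|^2+\lambda D_Z(B)+\text{const}.
\end{equation}
If $Z$ is a verifier, $|\eta_Z|^2$ has an interior maximum at $\theta_{l,0}$, so $\ip Z{\bd_ls_{l,0}}=0$. Hence $\ip Z{\Psi H}=\sum_l\ip{\gamma_l}{\sigma_l}+\ip Z{\Phi F}$ for every $H$, and likewise
\begin{equation}\label{eq:gsq}
g_N(H)=\tfrac12\|N-\lambda Z-\Psi H\|^2+\lambda D_Z(F)+\text{const}.
\end{equation}
The constants do not depend on $B$ or $H$. The other terms are nonnegative and vanish under the stated conditions. They must then vanish at every minimizer, which proves the last assertion.
\end{proof}

\subsection{First Order Linearization}
Parts a) and b) below correspond to the two parts of \cite[Theorem 4]{pv}. Part c) concerns the usual high SNR limit, in which a fixed noise realization is scaled down.

\begin{theorem}\label{th:main}
There is a constant $C$, and for each $\omega>0$ a number $\delta_0>0$, such that the following holds for every $\delta$-instance with $\delta<\delta_0$.

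{\bf a)} The perturbation of $A$ is $\omega$-close to a minimum point $\bar H$ of $g_{N'}$, for some $N'$ with $\|N'-N\|\le\omega\delta$.

{\bf b)} For some $N''$ with $\|N''-N\|\le C\epsilon^2$, LASSO with noise $N''$ and the same grid and $\lambda$ has a solution $A''$ with $\delta_3=0$. It has the same $\bpi$ and false alarms as $A$, and each $\sigma_l$ differs by at most $C\epsilon^2$.

{\bf c)} Suppose that $N=\delta N_*$ and $\lambda=\delta\lambda_*$ for a fixed pair $(N_*,\lambda_*)$, on which $\delta_0$ may now depend. Then a) holds with $N'=N$. If, in addition, the dual $V$ of the linearized problem for $(N_*,\lambda_*)$ satisfies
\begin{equation}\label{eq:curv}
(|\eta_V|^2)''(\theta_{l,0})\ne0\quad\text{for all }l,
\end{equation}
then b) holds with $N''=N$ and $A''=A$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Parts a) and b) are uniform over all grids and all ratios of noise to $\lambda$. The points they provide are also nearly optimal for the original noise, since \eqref{eq:gsq} and \eqref{eq:fsq} give
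\[
g_N(\bar H)\le\inf g_N+\tfrac12\omega^2\delta^2,\qquad f_N(A'')\le\min f_N+\tfrac12C^2\epsilon^4 .
\]

\section{Consequences and Counterexamples}
We now compare Theorem \ref{th:main} with the wording of \cite{pv} and with the use made of it there.

\subsection{The Sensor Array Example}
Read literally, \cite[Theorem 4 and Appendix D]{pv} keeps the noise unchanged in all cases, and locates the false alarms within $\omega\delta$ rather than $\omega$. We do not prove these stronger assertions, because they fail for a single source and a uniform linear array.

\begin{proposition}\label{prop:ex}
Let $T=1$, $\ba(\theta)=(1,e^{j\theta},e^{2j\theta})^{\mathsf T}$, $\Theta=[-\pi/2,3\pi/2]$ and $A_0=\{(0,1)\}$. Each of the following occurs along a sequence of $\delta$-instances with $\delta\to0$, in which $|\sigma_1|$ and all false alarm amplitudes are less than $\epsilon$.

{\bf a)} The criterion $g_N$ has no minimum point.

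{\bf b)} The LASSO solution is unique and has $\delta_3=1/3$.

{\bf c)} The LASSO solution is unique and has two false alarms of modulus $\delta/12$, at $\pi\pm\delta/6$. Yet for any $N'=N+o(\delta)$ and small $\delta$, each minimizer of $g_{N'}$ has at most one false alarm in a fixed neighborhood of $\pi$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

\subsection{Errors in the Absence of False Alarms}
The corrections do not affect the closed form errors in \cite[Section IV]{pv}. These concern the case $F=\emptyset$, with $(\bpi,\bsigma)\mapsto\Psi(\bpi,\bsigma,\emptyset)$ injective. The quadratic $g_N(\cdot,\cdot,\emptyset)$ then has a unique minimizer $L(N,\lambda)$, and $L$ is real linear. In Theorem \ref{th:main}a we have $\|\bar F\|_{2,1}\le\omega\delta$ and $(\bar{\bpi},\bar{\bsigma})=L(N'-\Phi\bar F,\lambda)$. Therefore
\[
(\bpi,\bsigma)=L(N,\lambda)+o(\delta)
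\]
with the true noise, uniformly over $\delta$-instances without false alarms.

\subsection{The Size of the Clouds}
Definition \ref{def:inst} inherits from \cite{pv} the assumption that clouds have radius and amplitude error $O(\delta)$. In a non-degenerate case, this can be deduced from the linearized problem alone.

\begin{proposition}\label{prop:size}
Let $N=\delta N_*$ and $\lambda=\delta\lambda_*$. Suppose that the linearized problem for $(N_*,\lambda_*)$ has exactly one minimizer whose false alarms avoid the points $\theta_{l,0}$, and that \eqref{eq:curv} holds. Then there are $r,K>0$ such that, for small $\delta$, the clouds of radius $r$ of every LASSO solution on every $\delta$-dense grid satisfy $|\sigma_l|<K\delta$ and $|\theta_k-\theta_{l,0}|<K\delta$ for $k\in C_l$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

In this case all radii between $K\delta$ and $r$ give the same clouds. After multiplying $\delta$ by a constant, Theorem \ref{th:main}c yields both conclusions with the noise unchanged, and with no prior assumption that $A$ is close to $A_0$.

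\section{Concluding Remarks}
The optimality conditions force the amplitudes of a cloud to be positive multiples of values of one smooth function. Expanding this function gives the linearized criterion, and interpolating it reduces the cloud to two points. Neither operation needs a growth estimate or prior identification of the support. Since part a) uses compactness, it gives no rate for its $o(\delta)$ term.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}
Let $Z$ be the LASSO dual and write $\eta=\eta_Z$. Constants in $O(\cdot)$ depend only on the manifold and $A_0$.

\emph{1) Expansion.} Fix $m$ indexes whose vectors $\ba(\theta)$ form a basis. For small $\delta$, the vectors at the nearest grid points form a matrix with bounded inverse. As $|\eta|\le1$ on the grid, $Z$ is bounded, and so are $\eta$, $\eta'$ and $\eta''$.

Put $P_l=\sum_{k\in C_l}p_k$. Summing $s_k=p_k\eta(\theta_k)$ over a cloud gives
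\[
s_{l,0}+\sigma_l=P_l\bigl(\eta(\theta_{l,0})+O(\delta)\bigr).
\]
The left side is nonzero, so the cloud is nonempty and $|\eta(\theta_{l,0})|=1+O(\delta)$. Taking norms and then dividing, we get
\begin{equation}\label{eq:sign}
P_l=p_{l,0}+O(\delta),\qquad \eta(\theta_{l,0})=\gamma_l+O(\delta).
\end{equation}
Thus $s_k=p_k(\gamma_l+O(\delta))$ in the cloud, and Taylor's formula for $\ba$ yields
\[
\sum_{k\in C_l}\ba(\theta_k)s_k=\ba_l(s_{l,0}+\sigma_l)+\bd_ls_{l,0}\pi_l+O(\delta^2).
\]
The equation $X+N=\lambda Z+\Phi A$ becomes
\begin{equation}\label{eq:lin}
N=\lambda Z+\Psi H+O(\delta^2).
\end{equation}
Since $N$, $\lambda$, $\bpi$ and $\bsigma$ are $O(\delta)$, so is $\Phi F$.

\emph{2) Limit.} For a) and c), fix $\omega$. It suffices to show that every sequence of instances with $\delta\to0$ has a subsequence on which the conclusion eventually holds. Choose one on which
\[
(Z,\ \bpi/\delta,\ \bsigma/\delta,\ \Phi F/\delta)\to(Z_*,\ \bpi_*,\ \bsigma_*,\ Y_*).
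\]
By \eqref{eq:sign} and the density of the grids, $Z_*$ is a verifier. Let $\mathcal S$ be the convex set of decompositions that are aligned with $Z_*$ and have synthesis $Y_*$. We claim that, eventually, $F$ is $\omega$-close to a member of $\delta\mathcal S$.

This holds simultaneously for all lists $B$ of at most $2mT$ elements that are aligned with $Z$ and satisfy $\Phi B=\Phi F$. Indeed, $\|B\|_{2,1}=\ip Z{\Phi F}=O(\delta)$. A sequence of exceptions would therefore have a subsequence on which $B/\delta$ converges element by element. Its limit would lie in $\mathcal S$, a contradiction.

Now $F$ is a convex combination of such lists. To see this, consider the weights $q_k\ge0$ on the indexes of $F$ that satisfy $\sum_kq_k\ba(\theta_k)\eta(\theta_k)=\Phi F$. They include $(p_k)$, and they form a bounded polyhedron because $\sum_kq_k=\ip Z{\Phi F}$. There are $2mT$ real equations, so each vertex has at most $2mT$ nonzero weights. Convex combinations preserve $\omega$-closeness, and the claim follows.

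\emph{3) Parts a) and c).} Take $F_*\in\mathcal S$ given by the claim, and set
\[
\bar H=\delta(\bpi_*,\bsigma_*,F_*),\qquad N'=\lambda Z_*+\Psi\bar H .
\]
Then $\bar H$ is eventually $\omega$-close to $H$, it minimizes $g_{N'}$ by Lemma \ref{lem:kkt}b, and $N'-N=o(\delta)$ by \eqref{eq:lin}. This proves a).

In case c), the matrix
\[
(N'-N)/\delta=\lambda_*Z_*+\Psi(\bpi_*,\bsigma_*,\emptyset)+Y_*-N_*
\]
is independent of $\delta$ and tends to zero. Hence $N'=N$, and $Z_*=V$ by Lemma \ref{lem:kkt}b. Under \eqref{eq:curv}, the second derivative of $|\eta_V|^2$ at its maximum $\theta_{l,0}$ is negative. So $|\eta|^2$ is eventually strictly concave on a fixed interval around $\theta_{l,0}$, and takes the value $1$ at most twice there. This proves c).

\emph{4) Part b).} In each cloud with more than two indexes, let $\alpha$ and $\beta$ be the extreme ones. Write $\theta_k=(1-t_k)\alpha+t_k\beta$, and replace each element $(\theta_k,p_k\eta(\theta_k))$ of the cloud by
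\[
\bigl(\alpha,(1-t_k)p_k\eta(\alpha)\bigr)\quad\text{and}\quad\bigl(\beta,t_kp_k\eta(\beta)\bigr).
\]
Since $|\eta(\alpha)|=|\eta(\beta)|=1$, the result $A''$ is aligned with $Z$ and has the same $\bpi$. It lies on the grid and has at most two indexes per cloud. Linear interpolation of $\eta$ and $\ba\eta$ on $[\alpha,\beta]$ has error $O(\epsilon^2)$, and $P_l$ is bounded. Thus $\bsigma$ and the synthesis change by $O(\epsilon^2)$. By Lemma \ref{lem:kkt}a, $A''$ is a solution for the noise $N''=N+\Phi A''-\Phi A$. \hfill$\square$

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
Let $h=2\pi/M$ with $M$ large and odd, and take $G=h\mathbb Z\cap\Theta$, $\lambda=h$, $\epsilon=2h$ and $\delta=3h$. The vector $\be=(1,0,0)^{\mathsf T}$ is a verifier with $\eta_{\be}\equiv1$, and alignment with $\be$ means that all amplitudes are nonnegative. For such a list, the synthesis determines $\sum_kq(\theta_k)s_k$ for each real trigonometric polynomial $q$ of degree at most two. We use the classical device of testing with a nonnegative $q$. For instance, $q=1-\cos\theta$ shows that $A_0$ is the only nonnegative decomposition of $X$, and hence the only noiseless solution.

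{\bf a)} Let $N=\lambda\be+c\,\ba''(0)$. For $c=0$, Lemma \ref{lem:kkt} shows that $A_0$ is the only LASSO solution. For fixed $h$, the solutions stay bounded as $c\to0$ and their limit points solve the problem with $c=0$. So they tend to $A_0$, and a small $c>0$ gives an instance of the required kind.

The triples with $\pi_1=0$, $\sigma_1=-2c/u^2$ and $F=\{(\pm u,c/u^2)\}$ satisfy $D_{\be}(F)=0$, and $\Psi H\to c\,\ba''(0)$ as $u\to0$. By \eqref{eq:gsq} with $Z=\be$, a minimizer would have nonnegative false alarms and $\Psi H=c\,\ba''(0)$. The first coordinate shows that $\sigma_1$ is real, and so
\[
\sigma_1q(0)+\pi_1q'(0)+\sum_kq(\theta_k)s_k=c\,q''(0)
\]
for all $q$ as above. The choice $q=(1-\cos\theta)^2$ places all false alarms at $0$. Then $q=1-\cos\theta$ gives $0=c$, a contradiction.

{\bf b)} Let $A$ have amplitude $1/3$ at each of $-h,0,h$, and let $N=\lambda\be+\Phi A-X=h\be+O(h^2)$. By Lemma \ref{lem:kkt}, the solutions are the nonnegative decompositions of $\Phi A$ on $G$. The polynomial $(1-\cos\theta)(\cos h-\cos\theta)$ vanishes at $-h,0,h$ and is positive on the rest of $G$. So every solution is supported on these three points. Their vectors $\ba(\theta)$ form an invertible Vandermonde matrix, so the solution is $A$.

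{\bf c)} Let $\bz_h=(b,1-2b,b)^{\mathsf T}$ with $b=1/(1+\cos(h/2))$. Then
\[
\eta_{\bz_h}(\theta)=e^{-j\theta}\bigl(1-2b(1-\cos\theta)\bigr)
\]
has modulus at most $1$ on $G$, with equality exactly at $0$ and $\theta_\pm=\pi\pm h/2$. Put
\[
A=A_0+\{(\theta_\pm,\tfrac h4\eta_{\bz_h}(\theta_\pm))\},\qquad N=\lambda\bz_h+\Phi A-X .
\]
By Lemma \ref{lem:kkt} and the Vandermonde argument, $A$ is the unique solution. Moreover $N=\lambda\bz+\frac h2\ba(\pi)+o(h)$, where $\bz=(\frac12,0,\frac12)^{\mathsf T}$, so $\|N\|=\frac32h+o(h)<\delta$. The vector $\bz$ is a verifier, with $\eta_{\bz}=e^{-j\theta}\cos\theta$.

Suppose that $g_{N'}$ has a minimizer, with dual $Z'$. Compare it with $(0,0,\{(\pi,h/2)\})$ in \eqref{eq:gsq}, using the verifier $\bz$. This gives
\[
\lambda\|Z'-\bz\|\le\|N'-\lambda\bz-\tfrac h2\ba(\pi)\|=o(h).
\]
Hence $|\eta_{Z'}|^2$ is strictly concave on a fixed interval around $\pi$. Being at most $1$, it equals $1$ at no more than one point there. \hfill$\square$

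\section{Proof of Proposition \ref{prop:size}}\label{app:size}
Let $H_*=(\bpi_*,\bsigma_*,F_*)$ be the given minimizer. Consider any sequence of grids and solutions $A$ with $\delta\to0$. As in Appendix \ref{app:main}, the duals $Z$ are bounded, and hence so is $\|A\|_{2,1}=\ip Z{X+N-\lambda Z}$.

We first show that $Z\to V$. The decomposition
\[
B=\{(\theta_{l,0}+\delta\pi_{*l},\ s_{l,0}+\delta\sigma_{*l})\}_l+\delta F_*
\]
satisfies $\Phi B=X+N-\lambda V+O(\delta^2)$ and $D_V(B)=O(\delta^2)$, by Taylor's formula and Lemma \ref{lem:kkt}b. We have $|\eta_Z|\le1+O(\delta)$ on $\Theta$. Near each $\theta_{l,0}$, interpolation between adjacent grid points improves this to $1+O(\delta^2)$. Thus $D_Z(B)\ge-O(\delta^2)$. Since $D_Z(A)=0$ and $D_V(A)\ge0$,
\begin{align*}
\lambda\|Z-V\|^2&=\ip{Z-V}{\Phi B-\Phi A}+O(\delta^2)\\
&=D_V(B)-D_Z(B)-D_V(A)+O(\delta^2)\le O(\delta^2).
\end{align*}
As $\lambda=\delta\lambda_*$, this proves $Z\to V$.

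Choose $r$ so that the intervals $[\theta_{l,0}-r,\theta_{l,0}+r]$ are disjoint, lie in $\Theta$, and have $(|\eta_V|^2)''<0$ throughout. For small $\delta$, $|\eta_Z|^2$ is strictly concave on them. A cloud then has at most two indexes, with no grid point between them, so its diameter is less than $2\delta$. Its indexes tend to $\theta_{l,0}$, because $|\eta_V|<1$ on the rest of the interval. Hence $s_k=p_k(\gamma_l+o(1))$ in the cloud. With
\[
\rho=\delta+\max_l|\sigma_l|+\max_{l,\,k\in C_l}|\theta_k-\theta_{l,0}|,
\]
which is bounded, the expansion leading to \eqref{eq:lin} now gives $N=\lambda Z+\Psi H+o(\rho)$. In particular $\bpi$, $\bsigma$ and $\Phi F$ are $O(\rho)$.

Suppose that $\rho/\delta\to\infty$ on a subsequence. Replace $F$ by a vertex of the polyhedron in Step 2 of Appendix \ref{app:main}, divide by $\rho$, and extract a limit $H_\infty$. Then $\Psi H_\infty=0$, and its false alarms are aligned with $V$ and avoid the $\theta_{l,0}$. Also $(\bpi_\infty,\bsigma_\infty)\ne0$. Indeed, if $\bsigma_\infty=0$, then $P_l\to p_{l,0}$, and since the clouds have diameter $o(\rho)$ we get $\max_l|\pi_l|/\rho\to1$. By Lemma \ref{lem:kkt}b, $H_*+H_\infty$ is a second minimizer whose false alarms avoid the $\theta_{l,0}$. This contradiction shows that $\rho=O(\delta)$. \hfill$\square$

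\end{document}
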